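\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\begin{frontmatter}

\title{Accurate Bidiagonal Decompositions of Exponential\\ and Gaussian Kernel Matrices of Arbitrary Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show how to compute, in working precision, singularity-free bidiagonal decompositions of the $n\times n$ matrices $[u_ie^{x_iy_j}v_j]$ with positive weights and arbitrary nondecreasing real nodes. This class contains the Gaussian kernel matrices on the line and the generalized Vandermonde matrices with positive nodes and real exponents. We assume accurate entries and node gaps, an accurate exponential function, and no overflow or underflow. With machine precision $\eps$, the method takes $O(n^4\log(n/\eps))$ operations and reproduces every minor with relative error $O(n^4\eps\log(n/\eps))$. Neither bound depends on the nodes. For floating point nodes, a second method has cubic cost up to a factor logarithmic in $n/\eps$ and in the spread of the nodes. All eigenvalues and singular values then follow to high relative accuracy. We obtain a similar result for continuous P\'olya frequency kernels with rational Laplace transform, such as the half-integer Mat\'ern kernels.
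\end{abstract}

\end{frontmatter}

\section{Introduction}

A totally nonnegative (TN) matrix is one with no negative minors \cite{karlin}. Once such a matrix is written as a product of nonnegative bidiagonal matrices, its eigenvalues can be computed to high relative accuracy, however ill conditioned it is \cite{koev05,koev07,koev19}. The difficulty is to obtain the factors. For Vandermonde-type and Cauchy--Vandermonde matrices they come from product formulas for the minors, and Delgado et al.\ \cite{dkmmpps,dkmmpps2} rearranged these formulas so that they remain valid when nodes coincide.

No such formula is available for the basic example of a totally positive kernel, $e^{xy}$. The $2\times2$ case is harmless:
\[
\begin{bmatrix}1&1\\1&e^{xy}\end{bmatrix}
=\begin{bmatrix}1&\\1&x\end{bmatrix}
\begin{bmatrix}1&1\\&\int_0^ye^{xs}\,ds\end{bmatrix}.
\]
In the $3\times 3$ case, however, the last pivot contains
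\[
\det\begin{bmatrix}1&1&1\\1&e^{xy}&e^{xy'}\\1&e^{x'y}&e^{x'y'}\end{bmatrix}
=(e^{xy}-1)(e^{x'y'}-1)-(e^{xy'}-1)(e^{x'y}-1).
\]
This expression suffers arbitrarily severe cancellation when $x'$ is near $x$, when $y'$ is near $y$, or when all the nodes are small. Up to diagonal scaling, the same matrix is the Gaussian kernel matrix $[e^{-(x_i-y_j)^2/2}]$ and the generalized Vandermonde matrix $[z_i^{y_j}]$ with $z_i=e^{x_i}$.

Our main result, Theorem \ref{thm_main}, is an accurate bidiagonal decomposition of all these matrices. Both sets of nodes are arbitrary nondecreasing real sequences, so the rank is arbitrary too. Under the assumptions on the arithmetic made in section \ref{sec_bd}, the method starts from the entries and the gaps between nodes and takes $O(n^4\log(n/\eps))$ operations. Its cost and its error bound are independent of the nodes. For floating point nodes, Theorem \ref{thm_fast} gives the cost $O(n^3\log(n(1+R)/\eps))$, where $R=(x_n-x_1)(y_n-y_1)$. We have $R<3000$ whenever the entries of the matrix lie in the range of IEEE double precision.

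Accurate decompositions were known when the exponents $y_j$ are integers. The pivots then involve Schur polynomials \cite{demmelkoev}, and the matrix arises by deleting columns from a Vandermonde matrix, at a cost that grows linearly with the largest exponent \cite{koev07}, \cite[sec.~6]{dkmmpps}. The subtraction-free circuits for Schur polynomials in \cite{fgk} have size polynomial in that exponent. Those in \cite{fgns} are logarithmic in it, but their size bound is superpolynomial in $n$. Wronskian matrices of exponentials are treated in \cite{mpr}. For general nodes, D\'iaz and Mainar \cite{diazmainar} expand the initial minors of analytic bases in Schur functions, and Floater \cite{floater} bounds $\det[e^{x_iy_j}]$ from both sides. Stable methods for Gaussian interpolation, such as \cite{flf}, avoid the kernel matrix by a change of basis. To our knowledge, no earlier working precision algorithm guarantees high relative accuracy for all real nodes, even for the determinant.

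We reduce the problem to the exponential of a bidiagonal matrix. The entries of this exponential are divided differences \cite{opitz}, which McCurdy, Ng and Parlett \cite{mnp} computed by scaling and squaring. We need all of its minors, so we square in factored form, and two observations make this work. First, if the error in a minor is measured relative to its distance from the diagonal, then squaring does not amplify it. Second, only $O(n\log(n/\eps))$ squarings are needed, because all other scales can be skipped. Coinciding nodes are handled by the singularity-free factors of \cite{dkmmpps}.

Section \ref{sec_bd} collects what we need about products of bidiagonal matrices. We derive the decomposition in section \ref{sec_exp}, treat the bidiagonal exponential in section \ref{sec_V}, and prove the main theorem in section \ref{sec_method}. Section \ref{sec_fast} contains the faster method. Section \ref{sec_deriv} covers generalized Vandermonde, Gaussian and P\'olya frequency matrices, and section \ref{sec_limits} states the limits of the results.

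\section{Bidiagonal decompositions and their accuracy}
\label{sec_bd}

Throughout, $n\ge2$. The entry $(k+1,k)$ of a lower bidiagonal matrix is its $k$th \emph{multiplier}. A \emph{standard form} is a product $L_1\cdots L_{n-1}$ of nonnegative lower bidiagonal matrices in which the $k$th multiplier of $L_i$ is zero for $k<n-i$. We call the remaining ones the multipliers of the form, and we call the form \emph{unit} if all diagonal entries are $1$. As in \cite{dkmmpps}, a \emph{singularity-free bidiagonal decomposition} is a factorization
\begin{equation}
A=L_1\cdots L_{n-1}\,D\,U_{n-1}\cdots U_1,
\label{SBD}
\end{equation}
where $D$ is nonnegative diagonal and both $L_1\cdots L_{n-1}$ and $U_1^T\cdots U_{n-1}^T$ are standard forms.

We use two groups of known facts.
\begin{enumerate}
\item[(F1)] Every unit lower triangular TN matrix has a unit standard form. Its minors with consecutive rows and initial columns are monomials in the multipliers, and every multiplier occurs in one of them. If these minors are positive, each multiplier is a quotient $ab/(cd)$ of four of them, an empty minor being $1$. The same quotients of minors of a totally positive matrix give the multipliers of its unit lower triangular $LU$ factor \cite{gascapena,koev05}.
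\item[(F2)] From a decomposition \eqref{SBD}, all eigenvalues are computed to high relative accuracy in $O(n^3)$ operations, the zero ones exactly. Decompositions of products and submatrices are computed accurately in polynomial time, and in $O(n^3)$ operations for a product of two matrices \cite{koev19}, \cite[secs.~6, 7]{dkmmpps}.
\end{enumerate}

We work in binary floating point arithmetic with machine precision $\eps\le1/4$, and we assume that no overflow or underflow occurs. Each of $+,-,\times,/$ and $\exp$ counts as one operation and has relative error at most $\eps$. Comparisons, scaling by powers of two, and reading the binary digits of a number are exact. All constants in $O(\cdot)$ are absolute, and
\[
\ell=\log_2(n/\eps).
\]

We write $A[I,K]$ for the minor with rows $I$ and columns $K$, and put
\[
p(I)=\sum_{i\in I}(i-1).
\]
A nonzero minor of a lower triangular matrix has $0\le p(I)-p(K)\le n^2/4$.

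\begin{definition}
Let $A$ and $\hat A$ be TN matrices of the same size, with $n$ rows, and consider the inequalities
\[
e^{-\omega}A[I,K]\le\hat A[I,K]\le e^{\omega}A[I,K]\qquad\text{for all } I,K.
\]
We write $\hat A\approx_\delta A$ if they hold with $\omega=\delta$, and $\hat A\simeq_\delta A$ if they hold with $\omega=\delta\,p(I)$. For lower triangular matrices we write $\hat A\sim_\delta A$ if they hold with $\omega=\delta\,(p(I)-p(K))$.
\end{definition}

The relation $\approx$ is the one we want in the end. Each of $\sim_\delta$ and $\simeq_\delta$ implies $\approx_{n^2\delta/2}$, and subscripts add along a chain of any one relation. By the Cauchy--Binet formula, the subscripts of $\approx$ also add when matrices are multiplied. The advantage of the other two relations is that their subscripts do not.

\begin{lemma}
\label{lem_rules}
\begin{enumerate}
\item[(a)] If $\hat L\sim_\delta L$ and $\hat L'\sim_\delta L'$, then $\hat L\hat L'\sim_\delta LL'$. The relation $\sim_\delta$ is preserved under conjugation by a positive diagonal matrix.
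\item[(b)] If $\hat L\sim_\delta L$ and $\hat M\simeq_\delta M$, then $\hat L\hat M\simeq_\delta LM$ and $[e_1,\hat M]\simeq_\delta[e_1,M]$.
\item[(c)] If $\hat L$ arises from a nonnegative lower bidiagonal $L$ by changing its multipliers by factors in $[e^{-\delta},e^\delta]$, then $\hat L\sim_\delta L$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the products, expand by the Cauchy--Binet formula. All terms are nonnegative, and in each term the value of $p$ at the intermediate index set cancels from the exponent. Conjugation multiplies corresponding minors by the same number. A minor of $[e_1,M]$ with rows $I$ that uses the first column is either zero or a minor of $M$ with rows $I\setminus\{1\}$, and $p(I\setminus\{1\})=p(I)$. Finally, a nonzero minor of a bidiagonal matrix is a product of entries, exactly $p(I)-p(K)$ of which are multipliers.
\end{proof}

Our basic operation is a variant of the differential qd step. The error analysis below is the mixed one of Fernando and Parlett \cite{fp}; see also \cite{koev07,koev19}.

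\begin{lemma}[Exchange]
\label{lem_exchange}
Let $L$ be nonnegative lower bidiagonal, with diagonal $c_k$ and multipliers $a_k$. Let $B$ be nonnegative unit lower bidiagonal, with multipliers $b_k$ that vanish for $k<r$. Suppose that $L$ is unit, or that $a_k>0$ for all $k\ge r$. Then $LB=B'L'$, where $B'$ is nonnegative unit lower bidiagonal with $b'_k=0$ for $k\le r$. The matrix $L'$ satisfies the same hypotheses as $L$, has the same diagonal, and has $a'_k=a_k$ for $k<r$. The factors are computed in $O(n)$ operations, with $\hat B'\hat L'\sim_{O(\eps)}LB$.
\end{lemma}

\begin{proof}
Put $d_r=a_r$ and, for $k\ge r$,
\[
a'_k=d_k+c_{k+1}b_k,\qquad b'_{k+1}=\frac{a_{k+1}b_k}{a'_k},\qquad d_{k+1}=\frac{a_{k+1}d_k}{a'_k}.
\]
If $a_k>0$ for all $k\ge r$, then all these $d_k$ and $a'_k$ are positive. If $L$ is unit and $a'_k=0$, then $b_k=0$, and we set $b'_{k+1}=0$ and $d_{k+1}=a_{k+1}$. In every case $d_k+c_kb'_k=a_k$. Therefore
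\[
a_k+c_{k+1}b_k=a'_k+c_kb'_k,\qquad a_{k+1}b_k=b'_{k+1}a'_k,
\]
which say that the two subdiagonals of $LB$ and $B'L'$ agree.

In floating point, absorb the rounding error of $c_{k+1}b_k$ into $b_k$, and the other rounding errors that enter $d_{k+1}$ into $a_{k+1}$. The computed $d_k$ are then exact for input multipliers perturbed by relative amounts $O(\eps)$. The computed $a'_k$ and $b'_k$ are within relative distance $O(\eps)$ of the exact output for that input. Now apply Lemma \ref{lem_rules}.
\end{proof}

\begin{lemma}[Product]
\label{lem_product}
Let $L$ be a standard form that is unit or has positive multipliers. Let $B_1,\dots,B_m$, $m\le2n$, be nonnegative unit lower bidiagonal. In $O(mn^2)$ operations we can compute a standard form $\hat L\sim_{O(n\eps)}LB_1\cdots B_m$ whose factors have the same diagonals as those of $L$. In exact arithmetic the two products are equal.
\end{lemma}

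\begin{proof}
Exchange $B_1$ with $L_{n-1},L_{n-2},\dots,L_1$ in turn, using Lemma \ref{lem_exchange} with $r=1,2,\dots,n-1$. It emerges as the identity. Do the same with $B_2,\dots,B_m$.

For the error, assign the $r$th exchange of $B_j$ to round $j+r$. It depends only on exchanges in earlier rounds, and the exchanges in one round act on disjoint adjacent pairs of factors. By Lemma \ref{lem_rules}(a), a whole round changes the product by $\sim_{O(\eps)}$. There are fewer than $3n$ rounds.
\end{proof}

\section{Singularity-free decompositions of exponential matrices}
\label{sec_exp}

\begin{definition}
An \emph{exponential matrix} with real nodes $x_1\le\dots\le x_n$ and $y_1\le\dots\le y_n$ is a matrix $A$ with entries $a_{ij}=u_ie^{x_iy_j}v_j$, where $u_i,v_j>0$. Its \emph{gaps} are $g_k=x_{k+1}-x_k$ and $h_j=y_{j+1}-y_j$.
\end{definition}

Let $N=[\prod_{k<j}(x_i-x_k)]_{i,j=1}^n$ be the Newton matrix. For distinct nodes it is the lower factor in the $LU$ factorization of the Vandermonde matrix with unit upper factor. By \cite[Thm.~4.1]{dkmmpps} and continuity, it has a standard form
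\begin{equation}
N=N_1\cdots N_{n-1},\qquad
(N_i)_{kk}=\begin{cases}1,&k\le n-i,\\ x_k-x_{n-i},&k>n-i,\end{cases}
\label{newton}
\end{equation}
all of whose multipliers equal $1$.

Let $X=\diag(x_1,\dots,x_n)$, let $Z$ be the matrix with ones on the subdiagonal and zeros elsewhere, and put $J=X+Z$. Then $XN=NJ$, and $Ne_1$ is the vector of ones. Hence $Ne^{tJ}e_1=[e^{x_it}]_{i=1}^n$. For $t\ge 0$ and $s\le t$, respectively, define
\[
V(t)=e^{-tX}e^{tJ},\qquad P(s,t)=e^{sX}e^{(t-s)J}e^{-tX}=e^{tX}V(t-s)e^{-tX}.
\]
These matrices are unit lower triangular, and they are TN by \eqref{paths} below. They satisfy
\begin{equation}
P(s,t)P(t,t')=P(s,t'),\qquad P(s+h,t+h)=e^{hX}P(s,t)e^{-hX}.
\label{Prules}
\end{equation}
Put $w(t)=P(0,t)e_1$, so that $Nw(t)=[e^{(x_i-x_1)t}]_{i=1}^n$, and put $t_j=y_j-y_1$. Since $a_{ij}a_{11}/(a_{i1}a_{1j})=e^{(x_i-x_1)t_j}$, we have
\begin{equation}
A=D_rNWD_c,\qquad W=[w(t_1),\dots,w(t_n)],
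\label{ANW}
\end{equation}
where $D_r=\diag(a_{i1})$ and $D_c=\diag(a_{1j}/a_{11})$.

\begin{theorem}
\label{thm_sbd}
Let $P_j=P(t_j,t_{j+1})$ and $G_n=I$. For $j=n-1,\dots,1$, write a unit standard form of $P_jG_{j+1}$ as
\begin{equation}
P_jG_{j+1}=G_jT_j,
\label{recursion}
\end{equation}
where $T_j$ is its last factor. Let $U_{n-j}=I_{j-1}\oplus S_j$, where $S_j$ is upper bidiagonal with ones on the superdiagonal, and its diagonal consists of a $1$ followed by the first $n-j$ multipliers of $T_j$. Then
\begin{equation}
A=D_r\,(NG_1)\,U_{n-1}\cdots U_1\,D_c.
\label{final}
\end{equation}
Bringing $NG_1$ to standard form and absorbing $D_r$ and $D_c$ into the outer factors gives a decomposition \eqref{SBD}, whatever the rank of $A$.
\end{theorem}

\begin{proof}
Every factor of $G_j$ has first multiplier zero, so $G_je_1=e_1$. By \eqref{Prules} and \eqref{recursion},
\begin{equation}
w(t_j)=P_1\cdots P_{j-1}G_je_1=G_1T_1\cdots T_{j-1}e_1.
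\label{columns}
\end{equation}
Thus $W=G_1Q_1$, where $Q_n=e_1$ and $Q_j=[e_1,T_jQ_{j+1}]$. The matrix $Q_j$ vanishes below row $n-j+1$, and its top square block $Q'_j$ satisfies $Q'_j=S_j(1\oplus Q'_{j+1})$. Hence $Q_1=U_{n-1}\cdots U_1$, and \eqref{final} follows from \eqref{ANW}. The multipliers in \eqref{newton} are positive even when nodes coincide, so Lemma \ref{lem_product} applies to $NG_1$.
\end{proof}

\section{The exponential of a bidiagonal matrix}
\label{sec_V}

It remains to compute standard forms of $V(h_1),\dots,V(h_{n-1})$. We have $V(0)=I$ and
\begin{equation}
V'(t)=\Big(\sum_{k=1}^{n-1}e^{-g_kt}\,e_{k+1}e_k^T\Big)V(t).
\label{ode}
\end{equation}
So $V=V_g$ depends only on the gaps $g=(g_k)$.

A \emph{step of type $k$} replaces the element $k$ of an index set by $k+1$, provided $k+1$ is not in the set. Differentiating a minor row by row shows that the derivative of $V(t)[I,K]$ is the sum of $e^{-g_kt}V(t)[I',K]$ over all steps $I'\to I$, where $k$ is the type of the step. Repeated integration gives, with $p=p(I)-p(K)$,
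\begin{equation}
V(t)[I,K]=\sum_{(k_1,\dots,k_p)}\ \int_{0<\sigma_1<\dots<\sigma_p<t}e^{-(g_{k_1}\sigma_1+\dots+g_{k_p}\sigma_p)}\,d\sigma.
\label{paths}
\end{equation}
The sum runs over the sequences of steps that lead from $K$ to $I$. Each minor is therefore nonnegative, nondecreasing in $t$, and nonincreasing in every $g_k$. A change of variables gives
\begin{equation}
V_{cg}(t)[I,K]=c^{-p}\,V_g(ct)[I,K],\qquad c>0.
\label{scaling}
\end{equation}

\begin{lemma}
\label{lem_V}
\begin{enumerate}
\item[(a)] If $\hat t$ and all $\hat g_k$ differ from $t$ and $g_k$ by factors in $[e^{-\delta},e^\delta]$, then $V_{\hat g}(\hat t)\sim_{2\delta}V_g(t)$.
\item[(b)] Let $\Gamma=n^2+2\ln(1/\eps)$ and $0\le s<t$. Suppose that every gap is either \emph{small}, $g_kt\le\eps$, or \emph{large}, $g_ks\ge\Gamma$. Let $Z'$ be $Z$ with the entry $(k+1,k)$ set to zero for each large gap $g_k$. Then $e^{(t-s)Z'}V(s)\sim_{3\eps}V(t)$.
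\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $c\ge1$. By \eqref{scaling} and monotonicity, replacing $t$ by $ct$ multiplies a minor by a number in $[1,c^p]$, and replacing $g$ by $cg$ multiplies it by a number in $[c^{-p},1]$. The minor for $\hat g$ lies between those for $e^{\delta}g$ and $e^{-\delta}g$.

(b) Modify the coefficients in \eqref{ode} on the interval $(s,t)$: replace $e^{-g_k\sigma}$ by $0$ for large gaps and by $1$ for small gaps. The solution at time $t$ becomes $e^{(t-s)Z'}V(s)$, and \eqref{paths} holds with the modified coefficients. Minors with $p\le0$ do not change, so let $p\ge1$.

The first modification removes the part of \eqref{paths} in which a step belonging to a large gap occurs after time $s$. On that part the sum $\Sigma=\sum_ig_{k_i}\sigma_i$ is at least $\Gamma$, so $e^{-\Sigma}\le e^{-\Gamma/2}e^{-\Sigma/2}$. The removed part is therefore at most
\[
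e^{-\Gamma/2}V_{g/2}(t)[I,K]\le e^{-\Gamma/2}\,2^p\,V_g(t)[I,K]\le\eps\,V_g(t)[I,K],
\]
because $p\le n^2/4$. The second modification multiplies the integrand by a number in $[1,e^{p\eps}]$.
\end{proof}

\begin{theorem}
\label{thm_V}
Let the gaps $g_k\ge0$ and at most $n$ numbers $h_j\ge0$ be given with relative errors $O(\eps)$. Unit standard forms $\hat V_j\sim_\delta V(h_j)$, with $\delta=O(n^2\ell\eps)$, can be computed in a total of $O(n^4\ell)$ operations.
\end{theorem}

\begin{proof}
By Lemma \ref{lem_V}(a), we may regard the given floating point values as exact. We use two kinds of moves.

The first is the identity
\begin{equation}
V(s+t)=\big(e^{-sX}V(t)e^{sX}\big)\,V(s),
\label{addition}
\end{equation}
where $s$ is a power of two. The conjugation multiplies each $k$th multiplier by $e^{-g_ks}$, and the argument of this exponential is exact. Suppose $V(s)$ and $V(t)$ are both known up to $\sim_\delta$. By Lemmas \ref{lem_rules} and \ref{lem_product}, we obtain $V(s+t)$ up to $\sim_{\delta+O(n\eps)}$ in $O(n^3)$ operations. The incoming error is not doubled, even when $s=t$.

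The second is Lemma \ref{lem_V}(b). The matrix $e^{\tau Z}$, $\tau>0$, is diagonally similar to the lower triangular Pascal matrix, and all $k$th multipliers of its unit standard form equal $\tau/k$. The matrix $e^{\tau Z'}$ is a direct sum of such matrices, hence an explicit product of at most $n-1$ unit bidiagonal matrices. So this move also takes $O(n^3)$ operations and adds $O(n\eps)$ to the error.

Call an integer $i$ \emph{active} if $\eps/2<g_k2^i<\Gamma$ for some $k$. Each gap accounts for $O(\ell)$ active integers. Each $h_j$ is a sum of $O(\ell)$ powers of two. Let $E$ consist of
\begin{itemize}
\item the exponents of these powers of two,
\item the integers $i$ and $i+1$ for every active $i$, and
\item one integer $i_0$, below all the others, with $g_k2^{i_0}\le\eps$ for all $k$.
\end{itemize}
Then $|E|=O(n\ell)$. We compute $V(2^i)$ for $i\in E$ in increasing order, starting with Lemma \ref{lem_V}(b) for $s=0$ and $t=2^{i_0}$.

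Let $i<i'$ be consecutive in $E$. If $i$ is active, then $i'=i+1$, and we use \eqref{addition} with $s=t=2^i$. Otherwise no integer in $[i,i')$ is active. Consider a gap with $g_k2^i<\Gamma$. It has $g_k2^i\le\eps/2$, and doubling cannot jump over the interval $(\eps/2,\Gamma)$. Hence $g_k2^{i'-1}\le\eps/2$, that is, $g_k2^{i'}\le\eps$. So Lemma \ref{lem_V}(b) applies with $s=2^i$ and $t=2^{i'}$.

Finally, we assemble each $V(h_j)$ from the binary digits of $h_j$ by $O(\ell)$ applications of \eqref{addition}. There are $O(n\ell)$ moves in all, which gives both bounds.
\end{proof}

\section{Our method and its accuracy}
\label{sec_method}

The decomposition of an exponential matrix $A$ is computed as follows.
\begin{enumerate}
\item Compute standard forms of $V(h_1),\dots,V(h_{n-1})$ by Theorem \ref{thm_V}.
\item Obtain $P_j$ by multiplying each $k$th multiplier of $V(h_j)$ by
\[
e^{g_kt_{j+1}}=\frac{a_{k+1,j+1}\,a_{k1}}{a_{k,j+1}\,a_{k+1,1}}.
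\]
\item Carry out \eqref{recursion} by Lemma \ref{lem_product}, and read off $U_1,\dots,U_{n-1}$.
\item Form the factors \eqref{newton} by adding gaps. Bring $NG_1$ to standard form by Lemma \ref{lem_product}, and absorb $D_r$ and $D_c$ into the outer factors.
\end{enumerate}

\begin{theorem}
\label{thm_main}
Let $A$ be an $n\times n$ exponential matrix of any rank, whose entries and gaps are given with relative errors $O(\eps)$. In the arithmetic of section \ref{sec_bd}, the method takes $O(n^4\ell)$ operations. It returns factors as in \eqref{SBD} whose exact product $\hat A$ satisfies
\[
\hat A\approx_\eta A,\qquad \eta=O(n^4\ell\eps).
\]
\end{theorem}

\begin{proof}
Step 1 dominates the cost, since step 3 takes $O(n^4)$ operations and the other two take $O(n^3)$.

After step 2 we have $\hat P_j\sim_\delta P_j$ with $\delta=O(n^2\ell\eps)$. Put $W_n=e_1$ and $W_j=[e_1,P_jW_{j+1}]$, so that $W_1=W$. From the computed factors, define $\hat Q_n=e_1$, $\hat Q_j=[e_1,\hat T_j\hat Q_{j+1}]$ and $\hat W_j=\hat G_j\hat Q_j$. Lemmas \ref{lem_product} and \ref{lem_rules}(b) give
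\[
\hat W_j=[e_1,\hat G_j\hat T_j\hat Q_{j+1}]\simeq_{O(n\eps)}[e_1,\hat P_j\hat G_{j+1}\hat Q_{j+1}]=[e_1,\hat P_j\hat W_{j+1}].
\]
If $\hat W_{j+1}\simeq_{\delta'}W_{j+1}$ with $\delta'\ge\delta$, then the last matrix is $\simeq_{\delta'}W_j$, again by Lemma \ref{lem_rules}(b). By induction, $\hat W_1\simeq_{\delta+O(n^2\eps)}W$. Therefore
\begin{equation}
\hat G_1\hat U_{n-1}\cdots\hat U_1\approx_{O(n^4\ell\eps)}W.
\label{Waccurate}
\end{equation}

In step 4 the diagonal entries of each $N_i$ have relative errors $O(n\eps)$. This changes the minors of $N_i$ by $O(n^2\eps)$ and those of $N$ by $O(n^3\eps)$. The reduction of $NG_1$ contributes another $O(n^3\eps)$, and the two scalings contribute $O(n\eps)$. The theorem now follows from \eqref{ANW}.
\end{proof}

\begin{corollary}
\label{cor_eig}
Under the hypotheses of Theorem \ref{thm_main}, $\hat A$ and $A$ have the same rank, and their $k$th largest eigenvalues agree up to a factor in $[e^{-2\eta},e^{2\eta}]$. The same holds for the singular values. All eigenvalues and singular values of $A$ can thus be computed to high relative accuracy in $O(n^4\ell)$ operations, the zero ones exactly.
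\end{corollary}

\begin{proof}
The same minors vanish in both matrices. The eigenvalues of a TN matrix are nonnegative, and the product of the $k$ largest is the spectral radius of its $k$th compound matrix. The product of the $k$ largest singular values is the spectral norm of that compound. On nonnegative matrices both quantities are homogeneous and monotone in the entries. So these products agree up to a factor in $[e^{-\eta},e^{\eta}]$. In particular they vanish together, and quotients of consecutive nonzero products give the bound. Finally, apply (F2) to $\hat A$ and $\hat A^T\hat A$.
\end{proof}

When the nodes are distinct, each entry of the ordinary bidiagonal decomposition is a quotient of at most four minors. So those of $\hat A$ and $A$ also agree componentwise, up to factors in $[e^{-4\eta},e^{4\eta}]$.

\section{A faster method for floating point nodes}
\label{sec_fast}

The method above treats the gaps $h_j$ one at a time. We can treat them together by reducing the nodes $y_j$ modulo a tiny period. The matrix is then essentially a Vandermonde matrix, whose decomposition is explicit. We double the period until the original nodes reappear. Each doubling consists of column deletions of the kind used in \cite{koev07}, performed in all periods at once. Put
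\[
R=(x_n-x_1)(y_n-y_1)=\ln\frac{a_{11}a_{nn}}{a_{1n}a_{n1}},\qquad \ell'=\ell+\log_2(1+R).
\]

\begin{theorem}
\label{thm_fast}
In addition to the hypotheses of Theorem \ref{thm_main}, let the $y_j$ be floating point numbers. Suppose also that, for $t$ a power of two, $e^{g_kt}$ can be computed in $O(1)$ operations with relative error $O(\eps)$. (This holds if the $x_i$ are floating point numbers.) Then factors as in \eqref{SBD} with $\hat A\approx_\eta A$, $\eta=O(n^4\ell'\eps)$, can be computed in $O(n^3\ell')$ operations. Corollary \ref{cor_eig} holds with this cost and this $\eta$.
\end{theorem}

\begin{proof}
A \emph{word} is a sequence $M_0\,|\,M_1\,|\,M_2\,|\cdots$ of unit lower triangular TN matrices separated by marks. It represents the matrix whose $j$th column, belonging to the $j$th mark, is $M_0\cdots M_{j-1}e_1$. That matrix is $M_0[e_1,M_1[e_1,\dots]]$. We use three rules.
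\begin{enumerate}
\item[(i)] Changing every $M_j$ by $\sim_\delta$ changes the represented matrix by $\simeq_\delta$, by Lemma \ref{lem_rules}(b).
\item[(ii)] A factor $B$ with $Be_1=e_1$ may be moved across a mark.
\item[(iii)] Erasing a mark deletes the corresponding column.
\end{enumerate}

Let $\Pi_0$ be the largest power of two with $\Pi_0\max_kg_k\le\eps$. If all $g_k$ vanish, take any power of two exceeding $t_n$. For a period $\Pi=2^i\Pi_0$, let $0=\tau_1\le\dots\le\tau_n$ be the residues of $t_1,\dots,t_n$ modulo $\Pi$, with that of $t_1$ listed first. Extend them by $\tau_{j+n}=\tau_j+\Pi$.

We maintain a unit standard form $G$ and unit bidiagonal matrices $T_1,\dots,T_n$. With the exact periodic extension $T_{j+n}=e^{\Pi X}T_je^{-\Pi X}$, they define the word $G\,|\,T_1\,|\,T_2\,|\cdots$. The invariant is that this word represents $[w(\tau_j)]_{j\ge1}$ up to $\simeq_\delta$.

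\emph{The first period.} For $\Pi=\Pi_0$ we take
\begin{equation}
(T_j)_{k+1,k}=\frac{\tau_{j+k}-\tau_j}{k},\qquad
(L_i)_{k+1,k}=\frac{\tau_{k+i+1-n}}{k}\quad(k\ge n-i),
\label{start}
\end{equation}
where $G=L_1\cdots L_{n-1}$. We claim that the invariant holds with $\delta=O(n^2\eps)$. The claim consists of inequalities between continuous functions of the $\tau_j$, so it suffices to prove it for $0<\tau_1<\dots<\tau_n<\Pi_0$.

Run \eqref{recursion} exactly on $\tau_1,\dots,\tau_M$, with $M$ large, and call the results $G^*_j$ and $T^*_j$. As in \eqref{columns}, the word $G^*\,|\,T^*_1\,|\,T^*_2\,|\cdots$ with $G^*=P(0,\tau_1)G^*_1$ represents $[w(\tau_j)]_{j\le M}$. Let $\Delta_k(j)$ be the minor of this matrix with rows $1,\dots,k$ and columns $j,\dots,j+k-1$. By \eqref{paths}, $P(s,t)$ and $e^{(t-s)Z}$ have the same nonzero minors. So $\Delta_k(j)>0$, as it is when $g=0$.

The columns from the $j$th on form a unit lower triangular matrix times an upper triangular matrix $Q_j=[e_1,T_j^*Q_{j+1}]$. The $k$th diagonal entry of $Q_j$ is thus $\Delta_k(j)/\Delta_{k-1}(j)$, and
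\begin{equation}
(T^*_j)_{k+1,k}=\frac{(Q_j)_{k+1,k+1}}{(Q_{j+1})_{kk}}
=\frac{\Delta_{k+1}(j)\,\Delta_{k-1}(j+1)}{\Delta_k(j)\,\Delta_k(j+1)}.
\label{ratio}
\end{equation}
Hence $T^*_j$ does not depend on $M$ once $M\ge j+n$, and by \eqref{Prules} the $T^*_j$ obey the periodic extension rule. Also, $G^*$ is the unit lower triangular $LU$ factor of the first $n$ columns.

When $g=0$, the vector $w(\tau)$ is $w_0(\tau)=[\tau^{k-1}/(k-1)!]_{k=1}^n$. In that case \eqref{ratio} and the Vandermonde determinant give the first formula in \eqref{start}. The second is the known decomposition of a transposed Vandermonde matrix \cite{koev05}, with its rows scaled.

For general $g$, \eqref{paths} gives $P(s,t)\sim_{2\eps}e^{(t-s)Z}$ whenever $0\le s\le t\le2\Pi_0$. By (i), $[w(\tau_j)]_{j\le2n}\approx_{n^2\eps}[w_0(\tau_j)]_{j\le 2n}$. By \eqref{ratio} and (F1), the multipliers of $G^*,T^*_1,\dots,T^*_n$ agree with \eqref{start} up to factors in $[e^{-4n^2\eps},e^{4n^2\eps}]$. Rule (i) now proves the claim.

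The numbers \eqref{start} are computed with relative errors $O(\eps)$. Indeed, the remainders $\rho_j\in[-\Pi_0/2,\Pi_0/2)$ of the $y_j$ modulo $\Pi_0$ are exact floating point numbers. Each numerator in \eqref{start} has the form $\rho_a-\rho_b$ or $(\Pi_0/2+\rho_a)+(\Pi_0/2-\rho_b)$. The $O(\ell')$ binary digits of each $\lfloor t_j/\Pi_0\rfloor$ are obtained exactly from the digits of $y_j$ and $y_1$.

\emph{Doubling the period.} Compute $T_{n+1},\dots,T_{2n}$, which adds $O(\eps)$ to $\delta$, and regard the word as having period $2\Pi$. Each $t_j$ now has two marks in a period. One binary digit of $\lfloor t_j/\Pi_0\rfloor$ tells which of them belongs to its residue modulo $2\Pi$. We erase the other, in all periods at once, for one $j$ at a time. The first mark of a period is never erased.

Erasing a mark leaves two adjacent bidiagonal factors. Lemma \ref{lem_exchange} with $r=1$ rewrites them as $BT$ with $Be_1=e_1$. Move $B$ left across the next mark, exchange it with the factor it meets, and continue with $r=2,3,\dots$. After $n-1$ exchanges in all, $B$ is the identity.

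At most once during this process, $B$ crosses the first mark of its period. Its copy in the first period is then multiplied into $G$ by Lemma \ref{lem_product}. Its copy in the second period enters the first from the right, and we compute that copy by multiplying the $k$th multiplier by $e^{2\Pi g_k}$.

The rounding errors in the different periods are conjugate under positive diagonal matrices. By Lemma \ref{lem_rules}(a) and rule (i), each exchange adds $O(\eps)$ to $\delta$, and the update of $G$ adds $O(n\eps)$. Thus one erasure takes $O(n^2)$ operations and adds $O(n\eps)$. A doubling consists of $n$ erasures, so it takes $O(n^3)$ operations and adds $O(n^2\eps)$.

\emph{The last period.} After $O(\ell')$ doublings we have $\Pi>t_n$, so $\tau_j=t_j$ for $j\le n$. The matrix $[GT_1\cdots T_{j-1}e_1]_{j\le n}$ is then $\approx_{O(n^4\ell'\eps)}W$. It equals $GU_{n-1}\cdots U_1$, with the $U_i$ formed as in Theorem \ref{thm_sbd}. We finish with step 4 of section \ref{sec_method}.
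\end{proof}

\section{Derivative matrices}
\label{sec_deriv}

\subsection{Generalized Vandermonde and Gaussian matrices}

Let $0<z_1\le\dots\le z_n$ and $y_1\le\dots\le y_n$ be floating point numbers. The \emph{generalized Vandermonde} matrix $[z_i^{y_j}]$ is an exponential matrix with
\[
g_k=\ln\Big(1+\frac{z_{k+1}-z_k}{z_k}\Big),\qquad e^{g_kt}=\frac{z_{k+1}^t}{z_k^t}.
\]
The function $\ln(1+s)$ is well conditioned for $s\ge0$. So Theorems \ref{thm_main} and \ref{thm_fast} both apply, given accurate routines for $\ln(1+s)$ and for real powers.

The \emph{Gaussian} matrix $[e^{-c(\xi_i-y_j)^2}]$, with $c>0$ and nondecreasing nodes, is an exponential matrix with $x_i=2c\xi_i$. For floating point data in IEEE arithmetic, the error-free transformations of \cite{dekker} write each required exponent as a sum of $O(1)$ floating point numbers. Exponentiating these separately gives the entries and the numbers $e^{g_kt}$ with relative errors $O(\eps)$. Both theorems therefore apply, for every $c$ and however closely the nodes cluster.

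Since $\det N=\prod_{i<j}(x_j-x_i)$, we also obtain the Harish-Chandra--Itzykson--Zuber integral. Let $Y=\diag(y_j)$ with distinct $y_j$, and let $A=[e^{x_iy_j}]$. The determinantal formula for the integral \cite{grossrichards} and \eqref{ANW} give, for all $x_1\le\dots\le x_n$,
\[
\int_{U(n)}e^{\operatorname{tr}(XUYU^*)}\,dU=\frac{\det D_r\,\det W\,\det D_c}{\prod_{i<j}(y_j-y_i)}\prod_{k=1}^{n-1}k!.
\]
By \eqref{Waccurate}, the product of the diagonal entries of the $\hat U_i$ gives $\det W$ to high relative accuracy.

\subsection{P\'olya frequency and Mat\'ern matrices}

By Schoenberg's theorem \cite{schoenberg}, the integrable functions $f$ for which $f(x-y)$ is a TN kernel are built by convolution from a Gaussian and from one-sided exponentials. We have treated the Gaussian, and we now treat finite convolutions of exponentials.

Let $m\ge2$, $1\le r\le m$, and $\theta_1\le\dots\le\theta_r<0<\theta_{r+1}\le\dots\le\theta_m$. Let $f=f_1*\dots*f_m$, where $f_k(t)=e^{\theta_kt}$ on the half-line on which this function decays, and $f_k(t)=0$ elsewhere. The case $r=0$ reduces to $r=m$ by transposition. Taking $m=2r$ and all $|\theta_k|$ equal gives a multiple of the Mat\'ern kernel of smoothness $r-1/2$.

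\begin{theorem}
\label{thm_pf}
Let $A=[f(x_i-y_j)]_{i,j=1}^n$, where the $\theta_k$ and the nondecreasing nodes $x_i$, $y_j$ are floating point numbers. Suppose that $e^{\theta_ks}$ is given with relative error $O(\eps)$ at every node $s$, and put $\ell_m=\log_2(m/\eps)$. In $O(nm^4\ell_m)$ operations we can compute nonnegative diagonal matrices $D_0,\dots,D_m$ of order $O(nm^2)$ such that a specified submatrix $\hat A$ of
\begin{equation}
D_mC_mD_{m-1}\cdots D_1C_1D_0
\label{pfproduct}
\end{equation}
satisfies $\hat A\approx_\eta A$ with $\eta=O(nm^5\ell_m\eps)$. Here $C_k$ is the lower triangular matrix of ones for $k\le r$, and its transpose for $k>r$.
\end{theorem}

Each $C_k$ is a product of nonnegative bidiagonal matrices. By (F2) and the proof of Corollary \ref{cor_eig}, the eigenvalues and singular values of $A$ follow to high relative accuracy. The cost is polynomial in $n$, $m$ and $\log(1/\eps)$, and it does not depend on the nodes or on the $\theta_k$.

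\begin{proof}
Put $g_k=\theta_{k+1}-\theta_k\ge0$ and $d\mu_k=e^{-g_k\sigma}d\sigma$. Let $\chi_k(s,\sigma)$ be the indicator of $s>\sigma$ for $k\le r$, and of $s<\sigma$ for $k>r$. Writing out the convolution gives $f(x-y)=e^{\theta_mx}\varphi_m(x)e^{-\theta_1y}$, where
\begin{equation}
\varphi_1(s)=\chi_1(s,y),\qquad \varphi_{k+1}(s)=\int\chi_{k+1}(s,\sigma)\,\varphi_k(\sigma)\,d\mu_k(\sigma).
\label{iterated}
\end{equation}
We first truncate the measures $\mu_k$ and then replace them by finitely many atoms. Let $a$ and $b$ be the smallest and the largest node.

By the composition formula \cite{karlin}, a minor of order $\nu$ of the kernel $\varphi_m$ is an integral over $m-1$ increasing $\nu$-tuples, one for each $\mu_k$. Apart from the densities, the integrand is a product of determinants of the $\chi_k$. Each of these is $1$ if its two tuples interlace in the direction given by $\chi_k$, and $0$ otherwise. On the support of the integrand, corresponding coordinates therefore increase from a node $y_j$ up to the $r$th tuple and then decrease to a node $x_i$. In particular, no coordinate is below $a$. If $r=m$, they increase all the way to $x_i$, so none is above $b$, and we put $H=0$.

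If $r<m$, then $g_r>0$, and we choose $H\ge2(nm+\ln(1/\eps))/g_r$. Consider the region in which some coordinate exceeds $b+H$. There, a coordinate of the $r$th tuple does too. Replace every coordinate $\sigma>b$ by $(\sigma+b)/2$. This map is injective, preserves interlacing, and has Jacobian at least $2^{-nm}$. On our region it increases the product of the densities by a factor of at least $e^{g_rH/2}$. So the region contributes at most a fraction $2^{nm}e^{-g_rH/2}\le\eps$ of the minor. We may thus restrict all $\mu_k$ to $[a,b+H]$, with an error $\approx_{2\eps}$.

The nodes cut $[a,b+H]$ into at most $2n$ intervals. On each of them $\varphi_1$ is constant and $d\varphi_{k+1}=\pm\varphi_k\,d\mu_k$. Up to a fixed conjugation by a diagonal matrix of signs, this is \eqref{ode} with $X=\diag(\theta_k)$. The transfer matrix across an interval $(s,t)$ is accordingly $e^{-sX}V(t-s)e^{sX}$.

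Write the unit standard form of this matrix as a product of elementary factors $I+\alpha\,e_{k+1}e_k^T$. Assign distinct points of $(s,t)$ to these factors, with the rightmost factor at the leftmost point. Replace $\mu_k$ on $(s,t)$ by an atom of mass $\alpha$ at the point of each factor $I+\alpha\,e_{k+1}e_k^T$. The new measures have the same transfer matrix across $(s,t)$.

For both families of measures, $\varphi_k(a)=0$ for $2\le k\le r$ and $\varphi_k(b+H)=0$ for $k>r$. The transfer matrices are unit lower triangular. By induction on $k$, they and these boundary conditions determine $\varphi_k$ at all nodes. Hence the replacement does not change any $\varphi_m(x_i)$.

Now list the atoms and the $2n$ nodes in increasing order, with repetitions. For $1\le k<m$, let $D_k$ carry the masses of the new $\mu_k$ and zeros elsewhere. Let $D_0$ carry the numbers $e^{-\theta_1y_j}$, and $D_m$ the numbers $e^{\theta_mx_i}$. By \eqref{iterated}, the submatrix of \eqref{pfproduct} with rows $x_i$ and columns $y_j$ is the truncated matrix.

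It remains to bound the rounding errors. Theorem \ref{thm_V}, applied in order $m$ to each interval, gives its transfer matrix up to $\sim_{O(m^2\ell_m\eps)}$ in $O(m^4\ell_m)$ operations. The minors in (F1) are positive by \eqref{paths}, so each mass has relative error $O(m^4\ell_m\eps)$. By the Cauchy--Binet formula, each minor of $\hat A$ is a polynomial in the masses with nonnegative coefficients and degree less than $nm$. This gives the stated $\eta$.
\end{proof}

\section{Scope of the results}
\label{sec_limits}

Our error bounds are worst-case bounds, and we report no numerical experiments. The absence of overflow and underflow is a real assumption. For widely spread nodes, intermediate quantities can leave the hardware range, and their exponents must then be stored separately. The cost bound that is independent of the nodes is quartic in $n$, and we do not know whether the term $\log(1+R)$ can be removed from the cubic one. Finally, Theorem \ref{thm_pf} does not cover infinite convolutions, or convolutions that contain both a Gaussian and exponential factors.

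\end{document}
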